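# The Worst-Case Risk of Gradient-Based Probabilistic Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact best subset selection predicts an $S$-sparse signal among $p$ covariates with in-sample error $O(\sigma^2S\log p/n)$ on every design. Yin, Ho, Yan, Qian and Zhou (2020) proposed to compute it by gradient descent on sigmoid-parameterized inclusion probabilities, and left general designs open. We determine how much of the guarantee survives. We consider fixed $S\ge2$, fixed designs, Gaussian noise and the continuous-time limit of the method, with the output model drawn from the learned distribution. Suppose that $n\ge p^{S/(S+1)}$, that the allowed signal energy is at least $\sigma^2p$, and that both are polynomial in $p$. With the best initialization, penalty and stopping time fixed in advance, the worst-case error is $\sigma^2p^{S/(S+1)}/n$ up to logarithmic factors. The natural gradient improves this to $\sigma^2p^{(S-1)/S}/n$, again up to logarithmic factors. No parameterization shared by the coordinates does better. From any constant initialization, a single instance forces the second rate for all such parameterizations, penalty schedules and stopping times at once.

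## 1 Introduction

Best subset selection solves
$$\min_{\beta\in\mathbb R^p}\ \tfrac1n\|y-X\beta\|^2+\lambda\|\beta\|_0. \tag{1}$$
One reason to prefer it to a convex surrogate is that its prediction risk needs no condition on $X$. For an $S$-sparse signal and unit noise variance, the total squared error is $O(S\log p)$ however correlated the columns are (Foster and George, 1994).

Yin et al. (2020) attack (1) by including covariate $j$ independently with probability $\pi_j=1/(1+e^{-\phi_j})$. They fit least squares on the sampled covariates and descend the expected objective in $\phi$, using an unbiased gradient estimator called U2G. For independent standard Gaussian covariates, they show that the update averaged over the data converges to the true support. They name more general designs as a direction for future work.

This paper shows how far such an extension can go. The table lists the worst-case total squared error, up to logarithmic factors, for fixed $S\ge2$, $n=p$ and $\|X\beta^*\|^2\le p^2$. The flows are tuned optimally before the data are seen.

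| Method | Error | Source |
|---|---|---|
| Exact best subset selection | $S\log p$ | Foster and George (1994) |
| Natural gradient flow | $p^{(S-1)/S}$ | Theorems 1 and 2 |
| Sigmoid gradient flow of Yin et al. | $p^{S/(S+1)}$ | Theorems 1 and 3 |
| Convex separable penalties | at least $p$ | Zhang et al. (2017) |

The probabilistic method is therefore polynomially better than the Lasso in the worst case, and polynomially worse than the estimator it sets out to compute. The parameterization changes the statistical rate. For two true covariates, the sigmoid gives $p^{2/3}$ and the natural gradient gives $p^{1/2}$. The lower bounds hold with exact gradients, so variance reduction cannot remove them.

**Related work.** The closest lower bounds are those of Zhang, Wainwright and Jordan (2017). For $p\ge n$ and $S\ge2$, they give a design with column norms at most $\sqrt n$ on which every convex separable penalty has mean squared error at least $c\min\{1,R/\sqrt n\}$ for some sparse $\beta^*$ with $\|\beta^*\|_1\le R$. Taking $R=\sqrt n$ gives the last row of the table. They also treat local descent on nonconvex separable penalties. Those results do not cover the probabilistic method, which refits least squares on large random models, and Theorem 1 shows that it escapes them.

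Foster, Karloff and Thaler (2015) and Lin, Mirrokni and Woodruff (2026) prove conditional hardness results for sparse regression. Kelner et al. (2023) and Chandrasekaran et al. (2025) give algorithms for ill-conditioned designs. Our bounds are unconditional and concern particular dynamics. The upper bounds are not a new complexity result, since repeated sampling of random subsets in the manner of Prange (1962) also attains the exponent $(S-1)/S$.

Work on U2G, also known as DisARM, has focused on its variance (Dong et al., 2020; Kunes et al., 2023). The softmax parameterization is known to slow policy gradient methods (Li et al., 2021), and Caramanis et al. (2023) study the landscapes of solution samplers for combinatorial problems. We know of no earlier risk bound for probabilistic best subset selection over arbitrary designs.

**Organization.** Section 2 defines the flows, and Section 3 gives the upper bounds. Section 4 gives a lower bound for a whole family of methods. Section 5 sharpens it for the sigmoid, and Section 6 concludes. The proofs are in the appendices.

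**Notation.** We identify $z\in\{0,1\}^p$ with a subset of $[p]$. The orthogonal projection onto the span of the columns in $z$ is $P_z$. The sparsity $S\ge2$ is fixed, and $c,C>0$ denote constants that depend only on $S$. Throughout, $n$ and $p$ exceed a constant depending on $S$.

## 2 Gradient Flows for $L_0$-Penalized Regression

We scale the noise to unit variance and observe
$$y=\mu+\epsilon,\qquad \mu=X\beta^*,\qquad \epsilon\sim\mathcal N(0,I_n).$$
Let $\mathcal M(V)$ be the class of pairs $(X,\beta^*)$ with $\|\beta^*\|_0\le S$ and $\|\mu\|^2\le V$. Thus $V/n$ bounds the signal-to-noise ratio, and $X$ is unrestricted. Let $\mathcal A$ be a set of $S$ indices containing the support of $\beta^*$. With $\Lambda=n\lambda$, define the residual, the objective and the loss of a model by
$$R(z)=\|y-P_zy\|^2,\qquad f(z)=R(z)+\Lambda|z|,\qquad L(z)=\|P_zy-\mu\|^2 .$$

For $\pi\in(0,1)^p$, draw $z_j\sim\mathrm{Bern}(\pi_j)$ independently, and put $F(\pi)=\mathbb E_zf(z)$ and $L(\pi)=\mathbb E_zL(z)$. The *gain* of covariate $j$ is
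$$g_j(\pi)=\mathbb E_z\big[R(z\setminus j)-R(z\cup j)\big]\ge0 ,$$
so that $\partial F/\partial\pi_j=\Lambda-g_j$. We study the flows
$$\dot\pi_j=h(\pi_j)\,\big(g_j(\pi)-\Lambda\big). \tag{2}$$

- The **sigmoid flow** has $h(\pi)=\pi^2(1-\pi)^2$. It is $\dot\phi=-\nabla_\phi F$, the small-step limit of Algorithm 1 of Yin et al.
- The **natural flow** has $h(\pi)=\pi(1-\pi)$. It divides that gradient by the Fisher information (Amari, 1998).

Both stay in $(0,1)^p$ for all time. Our first lower bound covers a much larger family.

**Definition 1 (Coordinatewise flow).** A coordinatewise flow is a $C^1$ path in $(0,1)^p$ satisfying
$$\dot\pi_j=h(t,\pi_j)\,g_j(\pi)-m(t,\pi_j),$$
where the functions $h>0$ and $m$ are the same for all $j$. They may depend on the data and on $\beta^*$.

This family includes every smooth reparameterization with positive derivative that is shared by the coordinates. It also includes continuous penalty and learning-rate schedules, and entropy regularization.

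The quantity $L(\pi)$ is the loss of a model drawn from the learned distribution. Yin et al. output $\hat z(\pi)=\{j:\pi_j>1/2\}$ once $\pi$ is nearly binary. The two losses agree in the limit when $\pi$ converges to a vertex. Our upper bounds concern $L(\pi)$. Our lower bounds concern
$$L_{\min}(\pi)=\min\{L(\pi),\,L(\hat z(\pi))\},$$
so they apply to both outputs.

## 3 Risk Guarantees for Arbitrary Designs

For a parameter $\psi\in[4,p]$, set
$$(\gamma,T)=(S,\ \psi/\Lambda)\ \text{ for the sigmoid flow},\qquad(\gamma,T)=(S-1,\ 1/\Lambda)\ \text{ for the natural flow}.$$
The main step is deterministic. It uses only the fact that adding a covariate cannot increase $R$.

**Lemma 1.** *Let $R$ be any nonincreasing set function with values in $[0,B]$, let $|\mathcal A|\le S$, and let $\Lambda\ge1$. Suppose that $\pi_j(0)\in[1/\psi,2/\psi]$ for all $j$, and that $\dot\pi_j=h(\pi_j)(g_j-\Lambda+\eta_j(t))$ on $[0,T]$ with $|\eta_j(t)|\le1/p$. Then*
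$$F(\pi(T))-R(\mathcal A)\le C\Lambda\big(p/\psi+\psi^{\gamma}\log^2(p+B)\big).$$

The term $p/\psi$ is the initial model size. The second term bounds how many covariates can enter before the fit becomes comparable to that of $\mathcal A$. Balancing the two gives the following theorem.

**Theorem 1.** *Take $\Lambda=8\log(2p)$ and $\psi=p^{1/(\gamma+1)}$, and start either flow anywhere in $[1/\psi,2/\psi]^p$. For every instance in $\mathcal M(V)$,*
$$\mathbb E\sup_{t\ge T}L(\pi(t))\le C\,p^{\gamma/(\gamma+1)}\log^3(n+p+V).$$

The error term in Lemma 1 lets us treat the stochastic algorithm as well. That algorithm updates $\phi\leftarrow\phi-\rho\hat g$, where $\hat g$ averages $K$ independent copies of the U2G estimator. The $j$th coordinate of one copy is
$$\tfrac12\,[f(z)-f(z')]\max\{\pi_j,1-\pi_j\}\,(z_j-z'_j),$$
with $z_j=\mathbf 1[u_j>1-\pi_j]$, $z_j'=\mathbf 1[u_j<\pi_j]$ and $u$ uniform on $[0,1]^p$. It is unbiased for $\nabla_\phi F$ (Yin et al., 2020).

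**Proposition 1.** *With the penalty and initialization of Theorem 1, one can choose $\rho$ and $K$ so that the U2G iterate after $T/\rho$ steps satisfies $\mathbb EL(\pi)\le Cp^{S/(S+1)}\log^3(n+p+V)$. The number of least-squares fits is polynomial in $p+\|y\|^2$, with an exponent independent of $S$.*

## 4 A Lower Bound for a Family of Gradient Methods

All our examples come from one design. Fix $2S\le r\le n$, and identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^n$. Fix $\mu\in\mathbb R^r$, a set $\mathcal A$ of $S$ *true* indices, and a disjoint set $\mathcal D$ of *decoys*. For $\delta>0$, define
$$X_i=\sum_{l=0}^{r-1}(\delta i)^l e_{l+1}\quad(i\in\mathcal D),\qquad X_j=\sum_{l=0}^{S-2}(\delta j)^l e_{r-l}+(\delta j)^{S-1}\mu\quad(j\in\mathcal A). \tag{3}$$
Other columns are zero unless stated otherwise. Rescaling columns changes neither $R$ nor $L$.

Hiding a signal in nearly dependent columns is a familiar device (Zhang et al., 2017; Kelner et al., 2023). The graded scaling is the one that appears in flat limits of kernel matrices (Barthelmé and Usevich, 2021).

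**Lemma 2.** *The vector $\mu$ lies in the span of the columns in $\mathcal A$. Let $z$ contain $s$ decoys and $k\le S-1$ true indices. If $s+k\le r$, then as $\delta\to0$ the projection $P_z$ converges to the projection onto the first $s$ and last $k$ coordinates of $\mathbb R^r$. If $s+k\ge r$, then $z$ spans $\mathbb R^r$ for all small $\delta$.*

Decoys therefore fit $y$ from the left, and incomplete sets of true covariates fit it from the right. We choose $\mu$ so that a decoy has the larger gain whenever a true covariate catches up with it. The true covariates can then never pull ahead.

**Theorem 2.** *Let $V\ge C\log p$, and let $\mathcal A$ be any set of $S$ indices. There is an instance in $\mathcal M(V)$ for which the following holds with probability at least $0.9$. Consider any coordinatewise flow in which at least $p/2$ coordinates outside $\mathcal A$ start at or above $\max_{j\in\mathcal A}\pi_j(0)$. Then*
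$$\inf_{t\ge0}L_{\min}(\pi(t))\ge c\min\{n,\ V/\log p,\ p^{(S-1)/S}\}.$$
*If $V\ge e^p$, the right side can be replaced by $c\min\{n,p\}$.*

**Remark 1.** (i) The event does not depend on the flow. Choosing the parameterization, the penalty schedule, a constant initial probability and the stopping time by cross-validation, or by an oracle, does not help.

(ii) Every deterministic initialization is covered by taking $\mathcal A$ to be its $S$ smallest coordinates. An i.i.d. initialization meets the condition with probability at least $c$.

(iii) The last claim shows that the dependence on $V$ in Theorem 1 cannot be removed. Without a bound on the signal, these methods have no worst-case advantage over least squares on all covariates, even for $S=2$.

## 5 The Cost of the Sigmoid Parameterization

Theorem 2 matches Theorem 1 for the natural flow. For the sigmoid flow, the larger exponent in Theorem 1 is also sharp.

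**Theorem 3.** *For every $\pi(0)\in(0,1)^p$ and every $\Lambda\ge0$, there is an instance in $\mathcal M(p)$ on which, with probability at least $c$, the sigmoid flow satisfies*
$$\inf_{t\ge0}L_{\min}(\pi(t))\ge c\min\{n,\ p^{S/(S+1)}/\log^2p\}.$$

There are two obstructions. If the initial model size exceeds about $p^{S/(S+1)}$, the decoys can fit the signal collectively, and they leave too little residual for the true covariates to overtake them. If instead the initial probabilities are about $1/\psi$, with $\psi\ge p^{1/(S+1)}$, the true covariates need a time-integrated residual of order $\psi^S$ to enter. Before that accumulates, nearly $p^{S/(S+1)}$ decoys can enter together and absorb the signal.

Let $\mathcal R=\inf_{\pi(0),\Lambda,t}\sup_{\mathcal M(V)}\mathbb EL(\pi(t))$, where the infimum is over deterministic tunings with $\Lambda\ge0$. Theorems 1–3 give the following.

**Corollary 1.** *Suppose that $n\ge p^{S/(S+1)}$, $V\ge p$ and $\log(n+V)=O(\log p)$. Then*
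$$\frac{p^{S/(S+1)}}{\log^2p}\lesssim\mathcal R_{\rm sigmoid}\lesssim p^{S/(S+1)}\log^3p,\qquad p^{(S-1)/S}\lesssim\mathcal R_{\rm natural}\lesssim p^{(S-1)/S}\log^3p .$$

**Remark 2.** For fixed data, the interpolated U2G iterates converge in probability to the sigmoid flow on bounded time intervals as $\rho\to0$ (Kushner and Yin, 2003). The lower bounds on $L(\pi)$ therefore carry over to the stochastic algorithm in that limit. We make no claim about large step sizes.

## 6 Discussion

The probabilistic reformulation preserves the minimum of (1), but its gradient flow does not preserve the design-free risk of the minimizer. For fixed $S$ and polynomial signal energy, the sigmoid flow has worst-case exponent $S/(S+1)$. The natural flow has exponent $(S-1)/S$, which is optimal among coordinatewise flows. Our examples are low-rank and extremely collinear, so they do not conflict with good performance on well-conditioned data.

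Several questions remain. In Theorem 3 the instance depends on the initialization and the penalty. For a random initialization hidden from the instance, or a data-driven penalty, we only place the exponent of the sigmoid flow between $(S-1)/S$ and $S/(S+1)$. Momentum, large stochastic steps and the variational objective of Yin et al. fall outside Definition 1. We also do not address out-of-sample risk under random designs.

---

# Supplementary Material

## A Auxiliary Lemmas

The first lemma is the standard basic inequality for penalized least squares.

**Lemma 3.** *Let $\Lambda=8\log(2p)$. There is a random variable $Z$ with $\mathbb EZ\le4$ such that, for all $z$,*
$$L(z)\le2\big(f(z)-R(\mathcal A)\big)+2\Lambda S+4Z .$$

*Proof.* Let $Z=\max_{J\subseteq[p]}\{\|P_J\epsilon\|^2-4|J|\log(2p)\}$. Then $\mathbb Ee^{Z/4}\le\sum_J2^{|J|/2}(2p)^{-|J|}\le e$, so $\mathbb EZ\le4$.

Since $P_zy-\mu$ lies in the span of $z\cup\mathcal A$,
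$$R(z)=\|\epsilon\|^2+L(z)-2\langle\epsilon,P_zy-\mu\rangle\ge\|\epsilon\|^2+\tfrac12L(z)-2\|P_{z\cup\mathcal A}\epsilon\|^2 .$$
Now use $R(\mathcal A)\le\|\epsilon\|^2$ and the definition of $Z$. ∎

**Lemma 4.** *Let $s$ be a sum of independent Bernoulli variables with parameters in $(0,1)$. Let $b_l=\mathbb P(s=l)$, and let $\kappa\ge1$ be an integer.*

*(a) If $m$ of the summands have odds at least $o$, then $b_{l-1}\le\frac{l}{(m-l+1)o}\,b_l$ for $1\le l\le m$.*

*(b) If $|\mathbb Es-\kappa|\le1/2$, then $b_\kappa\ge c/\sqrt\kappa$.*

*(c) If $\mathbb Es\ge\kappa-1/2$, then $\mathbb P(s<\kappa)\le C\sqrt\kappa\,b_\kappa$.*

*Proof.* (a) Write $o_i$ for the odds. We have $lb_l=\sum_{|J|=l-1}\mathbb P(\text{the set of successes is }J)\sum_{i\notin J}o_i$. The inner sum is at least $(m-l+1)o$.

(b) The sequence $(b_l)$ is log-concave by Newton's inequalities, and its mode is within distance one of the mean (Darroch, 1964). So some mode lies in $\{\kappa-1,\kappa,\kappa+1\}$. Its mass is at least $c/\sqrt\kappa$ by Chebyshev's inequality.

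We are done unless the mode is $\kappa\pm1$ and $b_\kappa$ is less than half its mass. If the mode is $\kappa-1$, log-concavity then gives
$$\tfrac12\le\mathbb E(s-\kappa+1)\le\sum_{i\ge0}(i+1)2^{-i}b_\kappa=4b_\kappa .$$
If the mode is $\kappa+1$, apply the same bound to $\mathbb E(\kappa+1-s)$.

(c) Multiply all the odds by a factor $x\in(0,1]$ that makes the mean $\kappa-1/2$. This multiplies $b_l/b_\kappa$ by $x^{l-\kappa}\ge1$ for each $l<\kappa$. Apply (b) to the new distribution. ∎

## B Proofs

### B.1 Proof of Lemma 1

Write $\ell=\log(p+B)$, $v_j=g_j-\Lambda+\eta_j$, $M=\sum_j\pi_j$ and $Q=\mathbb E_z[R(z)-R(z\cup\mathcal A)]$.

*Step 1: the integral of $Q$.* Add the elements of $\mathcal A$ to $z$ one at a time. The expected decrease of $R$ on adding $j$ is $1-\pi_j$ times the gain of $j$ conditional on the earlier elements being present. Every increment is nonnegative, so
$$Q\le\big(\min_i\pi_i\big)^{-(S-1)}\sum_{j\in\mathcal A}(1-\pi_j)g_j .$$

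For the sigmoid flow,
$$\frac d{dt}\frac1{\pi_j}=-(1-\pi_j)^2v_j\le2\Lambda,\qquad\frac d{dt}\frac1{1-\pi_j}=\pi_j^2v_j\le B+1,\qquad\frac d{dt}\Big(\phi_j-\frac1{\pi_j}\Big)=(1-\pi_j)v_j .$$
The first two identities give, on $[0,T]$,
$$1/\pi_j\le3\psi,\qquad1/(1-\pi_j)\le2+(B+1)\psi. \tag{4}$$
The third then gives $\int_0^T(1-\pi_j)g_j\le2\Lambda T+\psi+\phi_j(T)-\phi_j(0)\le C\psi\ell$.

For the natural flow, $\frac d{dt}\log\pi_j=(1-\pi_j)v_j\ge-2\Lambda$. Hence $1/\pi_j\le e^2\psi$ on $[0,T]$, and $\int_0^T(1-\pi_j)g_j\le2+\log\psi$.

In both cases,
$$\int_0^TQ\,dt\le I:=C\psi^\gamma\ell .$$

*Step 2: the length of the path.* Let $x_j=\phi_j$ for the sigmoid flow and $x_j=2\arcsin\sqrt{\pi_j}$ for the natural flow. Then $\dot x_j^2=h(\pi_j)v_j^2$. Put $H(t)=F(\pi(t))-R(\mathcal A)+(T-t)/p$. We have
$$-\dot H=\sum_jh(\pi_j)(v_j-\eta_j)v_j+1/p\ge\tfrac12\|\dot x\|^2 ,$$
so $H$ is nonincreasing. Also $H\le Q+\Lambda M+1$, because $R(z\cup\mathcal A)\le R(\mathcal A)$ and $T\le p$.

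Let $\tau$ be the first time in $[0,T]$ at which $H\le2\Lambda M+2$, and let $\tau=T$ if there is none. If $\tau=0$, the lemma follows at once. Otherwise $0\le H\le2Q$ on $[0,\tau]$. With $t_0=1/(B+\Lambda p+1)$, integration by parts gives
$$\int_0^\tau(t+t_0)(-\dot H)\,dt\le t_0H(0)+\int_0^\tau H\,dt\le1+2I .$$
By the Cauchy–Schwarz inequality,
$$\|x(\tau)-x(0)\|^2\le2(1+2I)\int_0^T\frac{dt}{t+t_0}\le CI\ell .$$

*Step 3: the model size.* In both parameterizations,
$$\pi_j(\tau)\le e\,\pi_j(0)+(x_j(\tau)-x_j(0))^2 .$$
For the sigmoid flow, split according to whether $\phi_j$ has increased by more than one. For the natural flow, use $\sqrt{\pi_j}=\sin(x_j/2)$. Summing gives $M(\tau)\le C(p/\psi+I\ell)$.

If $H(\tau)\le2\Lambda M(\tau)+2$, the claim follows from $H(T)\le H(\tau)$. Otherwise $\tau=T$ and $TH(T)\le\int_0^TH\le2I$, so $H(T)\le2\Lambda I$. ∎

### B.2 Proofs of Theorem 1 and Proposition 1

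Apply Lemma 1 with $B=\|y\|^2$ and $\eta=0$. The objective $F$ is nonincreasing along either flow, so the bound persists for $t\ge T$. Average Lemma 3 over $z$. By concavity, $\mathbb E\log^2(p+B)\le\log^2(p+n+V)$. This proves Theorem 1.

For Proposition 1, let $\Gamma=p+B$, $\rho=T/\lceil T\Gamma^{11}\rceil$ and $K=\lceil\Gamma^{17}\rceil$. The coordinates of U2G and the second derivatives of $F$ in $\phi$ are bounded by $B+\Lambda p\le\Gamma^2$. By Hoeffding's inequality and a union bound, all coordinates of all gradient estimates are accurate to $\Gamma^{-6}$, except with probability at most $1/\Gamma$.

On this event the linear interpolation of the iterates satisfies
$$|\dot\phi_j+\partial F/\partial\phi_j|\le\Gamma^{-6}+p\Gamma^4\rho\le2\Gamma^{-6}.$$
It is therefore a perturbed sigmoid flow with $|\eta_j|\le1/p$ as long as every $\pi_j(1-\pi_j)\ge\Gamma^{-4}$. During that time, (4) gives $\pi_j(1-\pi_j)\ge\Gamma^{-3}$. By continuity the condition holds on all of $[0,T]$, and Lemma 1 applies.

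The exceptional event adds at most $(B+\Lambda p)/\Gamma\le\Lambda$ to the expected objective. Conclude with Lemma 3 as before. ∎

### B.3 Proof of Lemma 2

Each family in (3) consists of points on a polynomial curve $u\mapsto\sum_lu^lw_l$. Any $m$ of these points have the same span as their divided differences of orders $0,\dots,m-1$. As $\delta\to0$, these differences converge to $w_0,\dots,w_{m-1}$. For $\mathcal A$, the difference of order $S-1$ equals $\mu$ exactly.

If $s+k\le r$, the limits are the distinct basis vectors $e_1,\dots,e_s,e_r,\dots,e_{r-k+1}$, so the projections converge. If $s+k=r$, the columns form a basis for small $\delta$. If $s+k>r$, discard decoys until $s+k=r$. ∎

### B.4 Common setup for the lower bounds

Put $\kappa=r-S$ and $a=8\sqrt{\log p}$. We always have $r\le p/50$. Let
$$\mathcal E=\Big\{\max_{l\le r}|\epsilon_l|\le a/4,\ \ \sum_{l\le\kappa}\epsilon_l^2\ge r/4\Big\}.$$
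Gaussian and chi-square tail bounds give $\mathbb P(\mathcal E)\ge0.9$ when $r$ is large. We drop from $R$ the constant contribution of the coordinates outside $\mathbb R^r$.

By Lemma 2 we can fix $\delta$ so that the following holds on $\mathcal E$. For every $z$ with $s$ decoys and $k\le S-1$ true indices,
$$R(z)=\sum_{s<l\le r-k}y_l^2\pm\tfrac1{16},\qquad L(z)=\sum_{s<l\le r-k}\mu_l^2+\sum_{\text{other }l\le r}\epsilon_l^2\pm\tfrac1{16}. \tag{5}$$
Moreover $R(z)=0$ exactly when $s+k\ge r$.

**Bad models.** Call $z$ *bad* if it omits a true index or contains at least $r$ decoys. In the second case $L(z)=\sum_{l\le r}\epsilon_l^2\ge r/4$. Suppose that $\mathcal D'\subseteq\mathcal D$ has at least $p/2$ elements and that
$$\max_{\mathcal A}\pi_j\le\max\{1/2,\ \min_{\mathcal D'}\pi_i\}. \tag{6}$$
Then either all true probabilities are at most $1/2$, or all probabilities in $\mathcal D'$ exceed $1/2$. In both cases $\hat z(\pi)$ is bad, and a random $z$ is bad with probability at least $1/2$.

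**Contacts.** A *contact* is a pair $j\in\mathcal A$, $i\in\mathcal D'$ with
$$\pi_j=\max_{\mathcal A}\pi=\min_{\mathcal D'}\pi=\pi_i=:q .$$
Sample $z$ on the coordinates other than $i$ and $j$. Let $s$ and $k$ be its numbers of decoys and true indices, which are independent. Expanding both gains and using $\pi_i=\pi_j$ gives
$$g_i-g_j=\mathbb E\Delta,\qquad\Delta=R(z\cup j)-R(z\cup i).$$
By (5) and $R\ge0$,
$$\begin{aligned}
&\Delta\ge0&&\text{if }s+k+1\ge r,\\
&\Delta\ge y_{s+1}^2-y_{r-k}^2-\tfrac18&&\text{if }k\le S-2\text{ and }s+k+1<r,\\
&\Delta\ge-\textstyle\sum_{l=s+2}^{\kappa+1}y_l^2-\tfrac18&&\text{if }k=S-1\text{ and }s<\kappa .
\end{aligned}\tag{7}$$

Let $w=\mathbb P(k=S-1)\le q^{S-1}$, $\omega=w/(1-w)$ and $\varrho=4r(1-q)/(pq)$. Lemma 4(a) and $w\le q$ give
$$\mathbb P(s=l-1)\le\varrho\,\mathbb P(s=l)\quad(1\le l\le r),\qquad\omega\varrho\le4r/p. \tag{8}$$
If $q\ge8r/p$, then $\varrho\le1/2$. If $q\le8r/p$, then $\omega\le2(8r/p)^{S-1}$.

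At a contact, every coordinatewise flow has $\dot\pi_i-\dot\pi_j=h(t,q)(g_i-g_j)$. So if $g_i>g_j$ at all contacts, the inequality $\max_{\mathcal A}\pi\le\min_{\mathcal D'}\pi$ is preserved for all time. Indeed, whenever it holds with equality, it is strict immediately afterwards. We use this first-exit argument repeatedly.

### B.5 Proof of Theorem 2

Let $\mathcal D=[p]\setminus\mathcal A$, and let $\mathcal D'$ consist of the decoys that start at or above every true index. For a small constant $c_0$, take
$$r=\big\lfloor c_0\min\{n,V/\log p,p^{(S-1)/S}\}\big\rfloor,\qquad\mu_l=a\min\{S,\ r+1-l\}.$$
Then $\|\mu\|^2\le V$. On $\mathcal E$ we have $\mu_l\ge|\epsilon_l|$, so by (5) every bad model has loss at least $r/5$. It remains to show that $g_i>g_j$ at contacts, since this yields (6).

In the second case of (7), $\mu_{s+1}\ge a(k+2)$ and $\mu_{r-k}=a(k+1)$, so $\Delta\ge a^2$. In the third case, $\Delta\ge-Ca^2(\kappa-s)$. Therefore
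$$g_i-g_j\ge a^2(1-w)\big[\mathbb P(s\le\kappa)-C\omega\,\mathbb E(\kappa-s)_+\big].$$

- If $q\ge8r/p$, then (8) gives $\omega\,\mathbb E(\kappa-s)_+\le4\omega\varrho\,\mathbb P(s=\kappa)\le(16r/p)\,\mathbb P(s\le\kappa)$.
- If $q\le8r/p$, then $\omega\,\mathbb E(\kappa-s)_+\le2r(8r/p)^{S-1}\,\mathbb P(s\le\kappa)$.

For small $c_0$ the bracket is positive in both cases. This proves the first claim.

If $V\ge e^p$, take $r=\lfloor\min\{n,p\}/50\rfloor$ and $\mu_l=a2^{r-l}$. Again $\|\mu\|^2\le V$, and bad models have loss at least $r/5$.

In the second case of (7), $y_{s+1}\ge\frac78\mu_{s+1}$ and $|y_{r-k}|\le\frac58\mu_{s+1}$, so $\Delta\ge\mu_{s+1}^2/3$. In the third case, $\Delta\ge-\mu_{s+1}^2$. By (8),
$$\mathbb E[\mu_{s+1}^2;s<\kappa]\le4\varrho\,\mathbb E[\mu_{s+1}^2;s\le\kappa].$$
Hence $g_i-g_j\ge(1-w)(1/3-16r/p)\,\mathbb E[\mu_{s+1}^2;s\le\kappa]>0$. ∎

### B.6 Proof of Theorem 3

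Let $\mathcal A$ index the $S$ smallest coordinates of $\pi(0)$. Put
$$\psi_*=p^{1/(S+1)},\qquad r_0=\lfloor c_0\min\{n,\psi_*^S\}\rfloor,\qquad N=\lfloor c_0\min\{n,\psi_*^S/\log^2p\}\rfloor .$$
The constant $c_0$ is small, and the constants $c,C$ in the estimates below do not depend on it.

#### Case 1: dense start, $\sum_{i\notin\mathcal A}\pi_i(0)\ge r_0$

Take $r=r_0$, $\mathcal D'=\mathcal D=[p]\setminus\mathcal A$ and $U=ra^2$. Set
$$\mu_l=0\ \ (l\le\kappa),\qquad\mu_{\kappa+1}=\sqrt U,\qquad\mu_l=a(r+1-l)\ \ (l>\kappa+1).$$
Then $\|\mu\|^2\le p$. A model that omits a true index either misses coordinate $\kappa+1$ or fits the first $\kappa$ coordinates. So on $\mathcal E$ every bad model has loss at least $r/5$, and it suffices to prove (6).

Let $\zeta=1/r+(8r/p)^{S-1}$. Since $S\ge2$ and $r\le c_0\psi_*^S$,
$$\zeta\sqrt r\le r^{-1/2}+Cc_0\,\psi_*^{1-S/2},$$
which can be made as small as we like.

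We apply (7). For $k\le S-2$, we have $\Delta\ge U/2$ if $s=\kappa$, $\Delta\ge0$ if $s>\kappa$, and $\Delta\ge-CU/r$ if $s<\kappa$. For $k=S-1$, we have $\Delta\ge-CU\,\mathbf 1[s<\kappa]$. Thus at a contact
$$g_i-g_j\ge(1-w)U\big[\tfrac12\mathbb P(s=\kappa)-C(1/r+\omega)\,\mathbb P(s<\kappa)\big].$$
Write $M_{\mathcal D}=\sum_{\mathcal D}\pi_i$. We record four facts.

1. At a contact with $q\ge8r/p$, we have $g_i>g_j$. This follows from $\mathbb P(s<\kappa)\le2\varrho\,\mathbb P(s=\kappa)$ and (8).
2. At a contact with $q\le8r/p$ and $M_{\mathcal D}\ge\kappa+1/2$, we have $g_i>g_j$. Here Lemma 4(c) bounds the subtracted term by $C\zeta\sqrt r\,\mathbb P(s=\kappa)$.
3. If $M_{\mathcal D}=\kappa+1/2$ and $\max_{\mathcal A}\pi\le\min_{\mathcal D}\pi$, every decoy has gain at least $c_1U/\sqrt r$. Indeed, the true probabilities are then at most $1/2$, so some true index is absent with probability at least $1/2$. By Lemma 4(b), exactly $\kappa$ other decoys are present with probability at least $c/\sqrt r$. When both events occur, the decoy reduces $R$ by at least $U/2$.
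4. If $\max_{\mathcal A}\pi\le8r/p$, then (5) shows that every true index has gain at most $C\zeta U<c_1U/\sqrt r$.

If $\Lambda<c_1U/\sqrt r$, facts 1–3 show that the flow never leaves the region
$$\{\max_{\mathcal A}\pi\le\min_{\mathcal D}\pi,\ \ M_{\mathcal D}\ge\kappa+1/2\}.$$
If $\Lambda\ge c_1U/\sqrt r$, facts 1 and 4 show that it never leaves the region
$$\{\max_{\mathcal A}\pi\le\max(8r/p,\ \min_{\mathcal D}\pi)\}.$$
The flow starts in both regions, and each implies (6).

#### Case 2: sparse start, $\sum_{i\notin\mathcal A}\pi_i(0)<r_0$

Use the coordinate
$$\theta=\Theta(\pi)=\frac1{1-\pi}-\frac1\pi+2\log\frac\pi{1-\pi}.$$
Since $\Theta'=1/h$, the flow is $\dot\theta_j=g_j-\Lambda$. Also $\Theta(1-\pi)=-\Theta(\pi)$, and
$$\frac1{u+2}\le\Theta^{-1}(-u)\le\frac3{u+2}\qquad(u\ge0). \tag{9}$$

Let $\psi=-\max_{\mathcal A}\theta_j(0)$. By Markov's inequality, at least $p/2$ indices outside $\mathcal A$ have $\pi_i(0)\le4r_0/p$. Hence $\psi\ge\psi_*$, and these indices have $\theta_i(0)\in[-\psi,0]$.

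**Case 2a: $\Lambda>\psi_*$.** Use (3) with $r=r_0$, no decoys and $\mu=\sqrt Ne_1$. On $\mathcal E$, while $\max_{\mathcal A}\theta\le-\psi$, each true gain is at most
$$C\log p+C(3/\psi)^{S-1}\Big(N+\sum_{l\le r}\epsilon_l^2\Big).$$
With probability at least $0.8$ we have both $\mathcal E$ and $\sum_{l\le r}\epsilon_l^2\le2r$. The gain is then at most $C\log p+Cc_0\psi_*<\Lambda$, so the true probabilities never increase. Every model that omits a true index has loss at least $N-1$, which proves the claim.

**Case 2b: $0\le\Lambda\le\psi_*$.**

*The instance.* Sort the $p/2$ indices above by $\theta_i(0)$ and split them into consecutive groups of size $N$. Some group $\mathcal D$ has its values in an interval of length $d\le4N\psi/p$. Use (3) with this $\mathcal D$ and $r=N+S-1$, and set
$$\alpha=\frac p{2\log p},\qquad\mu_l=\sqrt{\alpha/l}\ \ (l\le N),\qquad\mu_l=0\ \ (l>N).$$
Then $\|\mu\|^2\le p$ and $\alpha/N\ge\psi_*\log p$.

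Give $N$ further indices the columns $e_{r+1},\dots,e_{r+N}$. These are orthogonal to all other columns. They evolve independently and can only add to the loss, so we ignore them until Step 4.

We work on the intersection of $\mathcal E$ with two further events:

- $\epsilon_l^2\le1/8$ for $N<l\le r$;
- at least $N/10$ of $\epsilon_{r+1}^2,\dots,\epsilon_{r+N}^2$ are at least $2$.

The three blocks of noise coordinates are independent, so this intersection has probability at least $c$. On it, $\alpha/(4l)\le y_l^2\le9\alpha/(4l)$ for $l\le N$. By (5), every model that omits a true index has loss at least $N/5$.

Let $\tau$ be the first time that $\max_{\mathcal A}\theta=-\psi/2$. All estimates in Steps 1–3 concern $t\le\tau$. During this time each true probability is at most $6/\psi$.

*Step 1: the decoys stay together.* For $i\in\mathcal D$, let $G_i=\mathbb E\,y_{s+1}^2$, where $s$ counts the other decoys. Let $w'=\mathbb P(\mathcal A\subseteq z)\le(6/\psi)^S$. Models containing $\mathcal A$ contribute at most $w'R(\mathcal A)\le4w'r\log p\le1$ to $g_i$. So (5) gives
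$$|g_i-(1-w')G_i|\le2 .$$
Since $G_i\ge\alpha/(4N)\ge4(\Lambda+2)$, Jensen's inequality gives
$$\dot\theta_i\ge\frac{G_i}4\ge\frac{\alpha}{16(1+M_{\mathcal D})}\ge\frac{\alpha}{32N}. \tag{10}$$

For two decoys $i,i'$, let $s'$ count the remaining decoys. Then
$$G_i-G_{i'}=(\pi_i-\pi_{i'})\,\mathbb E[y_{s'+1}^2-y_{s'+2}^2].$$
Consecutive values of $y_l^2$ differ by a factor of at most $18$. Hence there is an absolute constant $C_1$ such that, whenever $\pi_i\ge\pi_{i'}$,
$$\dot\theta_i\le e^{C_1(\pi_i-\pi_{i'})}\dot\theta_{i'}+4 .$$
Let $\Phi(\theta)=\int_0^\theta e^{-C_1\Theta^{-1}(u)}du$. The last inequality gives $\frac d{dt}[\Phi(\theta_i)-\Phi(\theta_{i'})]\le4$ whenever $\theta_i\ge\theta_{i'}$. Since $e^{-C_1}\le\Phi'\le1$,
$$\max_{\mathcal D}\theta(t)-\min_{\mathcal D}\theta(t)\le e^{C_1}(d+4t). \tag{11}$$

*Step 2: the decoys enter quickly.* Let $t_1$ be the first time that $\min_{\mathcal D}\theta=0$, or $\tau$ if that comes earlier. It is finite by (10). Put $W=e^{C_1}(d+4t_1)$. By (11), $M_{\mathcal D}\le N\Theta^{-1}(\min_{\mathcal D}\theta+W)$ on $[0,t_1]$. Integrating (10) and using (9),
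$$\frac{\alpha t_1}{16}\le\int_{-\psi}^0\big[1+N\Theta^{-1}(u+W)\big]du\le\psi+NW+3N\log(\psi+2).$$
Because $N/\alpha$ is small, the multiple of $Nt_1$ on the right can be absorbed into the left side. Thus
$$\alpha t_1\le C(\psi+Nd+N\log\psi).$$

*Step 3: the true covariates barely move.* Let $E(t)=\mathbb E\sum_{s<l\le N}y_l^2$, where $s$ now counts all decoys. Since $1/l$ is decreasing, $\sum_{s<l\le N}1/l\le\frac{N-s}N\sum_{l\le N}1/l$. Therefore
$$E(t)\le C\alpha\log p\,\big(1-\min_{\mathcal D}\pi\big).$$
After time $t_1$, (10) gives $\min_{\mathcal D}\theta\ge\alpha(t-t_1)/(32N)$. Combining this with (9) and Step 2,
$$\int_0^tE\le C\log p\,\big[\psi+Nd+N\log\psi+N\log(1+\alpha t)\big].$$
Now use $d\le4N\psi/p$ and $\log(1+\alpha t)\le\log(1+\alpha\psi)+t/\psi$. We obtain
$$\Big(\frac6\psi\Big)^{S-1}\int_0^tE\le C(\psi+t)\log p\,\Big[\frac1{\psi^{S-1}}+\frac{N^2}{p\,\psi^{S-1}}+\frac{N\log(p\psi)}{\psi^S}\Big]\le\frac{\psi+t}{16}.$$
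For the last step, the bracket is decreasing in $\psi$, so we may evaluate it at $\psi_*$. We then use $p=\psi_*^{S+1}$ and $N\le c_0\psi_*^S/\log^2p$, with $c_0$ small.

By (5), a true index has gain at most $1/4+(6/\psi)^{S-1}E(t)$. Hence, for $j\in\mathcal A$ and $t\le\tau$,
$$\theta_j(t)\le-\tfrac{15}{16}\psi+\big(\tfrac5{16}-\Lambda\big)t .$$
It follows that $\tau>\psi$ always, and that $\tau=\infty$ if $\Lambda\ge1$.

*Step 4: the loss.* Before time $\tau$, the model $\hat z(\pi)$ omits every true index, and a random model omits one with probability at least $1/2$. So $L_{\min}\ge N/10$.

It remains to treat $\Lambda<1$ and $t\ge\psi$. Each additional column with $\epsilon_l^2\ge2$ has constant gain $\epsilon_l^2$ and starts at $\theta\ge-\psi$. It therefore has $\theta(t)\ge-\psi+(2-\Lambda)t>0$. There are at least $N/10$ such columns, and each adds at least $2$ to the loss when it is included. So $L_{\min}\ge N/10$ in this case as well. ∎
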